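# On the size of the penalty in set covering reformulations of PNS-problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fülöp, Imreh and Friedler reformulated process network synthesis (PNS) problems as set covering problems. Their penalty raises the optimal value by more than $l$ times the total weight, where $l$ is the number of operating units. We study how small this offset can be when the weights are nonnegative, the constraints do not depend on them, and the costs are linear in them. For process graphs with $n$ vertices, an offset of $\kappa$ times the total weight can always be reached in polynomial size if and only if $\kappa$ is bounded away from zero. For $n^{-1/40}\le\kappa\le(\ln\ln n)^{-2}$, the logarithm of the size needed in the worst case is $\Theta(1/\kappa+\ln n/\sqrt\kappa)$. It is $(1+o(1))/\kappa$ if, in addition, $\kappa=o((\ln n\ln\ln n)^{-2})$. The lower bounds are unconditional and hold for processes with two layers.

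## 1 Introduction

The combinatorial model of PNS is developed in [10] and [11]. Blázsik and Imreh [2] identified a class of one-layer PNS-problems with set covering problems. Fülöp, Imreh and Friedler [12] gave a set covering reformulation for nonnegative weights and for layered processes, and the equivalence was completed in [13]. The passage to set covering in [12] has a price. Every variable receives a penalty $L$ exceeding the total weight, and the optimal value grows by $lL$. Hence a relative error of $1/l$ in the covering optimum can exceed the total weight of the PNS-problem.

In this paper, the trade-off between this offset and the size of the reformulation is determined for most offsets. Two features of [12] are kept: the constraints depend only on the process graph, and the costs are linear in the weights. Some such restriction is necessary, since otherwise one variable whose cost is the optimal value would do. The weights are assumed to be nonnegative.

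The factor $l$ can be replaced by any positive constant in polynomial size, but not by any function tending to zero. For smaller offsets there are two different obstacles, which balance at $\kappa=1/\ln^2n$. One comes from counting constraints, the other from the greedy algorithm. In the range stated in the abstract there is no further obstacle, and well below the balance point even the constant given by the greedy algorithm is exact. The precise statement is Corollary 2. The constructions are of theoretical interest only: their constants are large, and those of Section 6 are probabilistic.

To our knowledge, the least offset has not been studied before. The reductions to set covering in [8], [14] and [17] preserve gaps or approximation ratios, and their constraints depend on the whole instance. Our model is closer to the formulations and affine reductions of [4]. Exponential lower bounds for approximate linear programs were proved in [15] and [18]. We use a theorem of [18], the greedy bound of [6], and the assignment testers of [7]. Other borrowed ideas are credited where they occur.

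The lower bounds are proved in Section 3. Section 4 describes the solution-structures by robust conjunctive normal forms (CNF). The reformulations are constructed in Sections 5 and 6.

## 2 Notions and notations

A *structural model* $(P,R,O)$ consists of disjoint finite sets $P\ne\emptyset$ and $R$ of products and raw materials, and a finite set $O$ of operating units. A unit is a pair of nonempty sets of materials, its inputs and outputs. The *process graph* has the materials and units as vertices, with arcs from inputs to units and from units to outputs. A set of units, together with their materials, is a *solution-structure* if

- it contains every product;
- each of its materials is an output of one of its units exactly when that material is not raw;
- each of its units has a path to a product within it.

Let $l=|O|$, and let $F\subseteq\{0,1\}^l$ be the set of incidence vectors of the solution-structures. We assume $F\neq\emptyset$. Membership in $F$ can be tested in polynomial time. For $w\in\mathbb R_+^l$, put $|w|=\sum_iw_i$ and $\mathrm{opt}(w)=\min_{u\in F}w\cdot u$.

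A model has *two layers* if every unit turns raw materials into intermediate materials or intermediate materials into products. Such models are $\mathrm{PNS}_2$-problems in the sense of [12].

A *scheme* consists of a finite set of *columns*, a family of nonempty sets of columns called *rows*, and a vector $\gamma_c\in\mathbb R_+^l$ for every column $c$. Its *size* is the number of rows and columns together. A *cover* is a set of columns meeting every row. Column $c$ costs $w\cdot\gamma_c$, and $\mathrm{cov}(w)$ denotes the least cost of a cover. The scheme is a *reformulation with offset* $\kappa$ if
$$\mathrm{cov}(w)=\mathrm{opt}(w)+\kappa|w|\qquad\text{for all }w\in\mathbb R_+^l .$$
Proposition 7 of [12], with $L=\theta|w|$ and $\theta>1$, gives offset $\theta l$.

Let $N(n,\kappa)$ be the least number such that every model with at most $n$ vertices has a reformulation with offset $\kappa$ and at most this size.

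The lower bounds need less than exactness. A scheme is *$\kappa$-accurate* if
$$\mathrm{opt}(w)\le\mathrm{cov}(w)\le\mathrm{opt}(w)+\kappa|w|\qquad\text{for all }w\in\mathbb R_+^l .$$
Every reformulation with offset at most $\kappa$ is $\kappa$-accurate.

## 3 Lower bounds for PNS₂-problems

The first example is trivial to solve directly. Its difficulty lies only in the covering form.

**Proposition 1.** *For large $n$ and $n^{-1/10}\le\kappa\le1/18$, there is a two-layer model with at most $n$ vertices such that the size $N$ of every $\kappa$-accurate scheme satisfies $\ln N\ge \ln n/(17\sqrt\kappa)$.*

*Proof.* Put $t=\lfloor(18\kappa)^{-1/2}\rfloor$ and $m=\lfloor n/(7t)\rfloor$. There are two raw materials $R_0,R_1$, one product, and intermediate materials $X_{jk}$ for $j\le t$, $k\le m$. The first-layer unit $U_{jkb}$ makes $X_{jk}$ from $R_b$. For each $j$, a second-layer unit makes the product from $X_{j1},\dots,X_{jm}$. Second-layer units will always have weight zero.

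We may assume $\ln N<n^{1/10}$. Then $h=\lceil2\kappa^{-2}\ln(2N)\rceil$ satisfies $m/h\ge2\sqrt n$.

Fix $j$. For a column $c$, let $\alpha_{ck}=\gamma_c(U_{jk0})+\gamma_c(U_{jk1})$ and $\alpha_c=\sum_k\alpha_{ck}$. Let $H_{jc}$ consist of $h$ indices $k$ with the largest $\alpha_{ck}$. Then $\sum_{k\notin H_{jc}}\alpha_{ck}^2\le\alpha_c^2/h$. By Hoeffding's inequality, a random $s\in\{0,1\}^m$ violates
$$\sum_{k\notin H_{jc}}\bigl(\gamma_c(U_{j,k,s_k})-\gamma_c(U_{j,k,1-s_k})\bigr)\le\kappa\alpha_c\tag{1}$$
with probability at most $e^{-\kappa^2h/2}\le1/(2N)$. Fix an $s$ satisfying (1) for all $c$.

Give weight $\kappa$ to the units $U_{j,k,s_k}$ and weight 1 to all other first-layer units. The optimum is at most $\kappa m$, so some cover $Z_j$ costs at most $3tm\kappa$. In particular, $\sum_{c\in Z_j}\alpha_c\le3tm$.

Let $\gamma_{jc}$ be the first-layer part of $\gamma_c$, with the entries of $U_{jk0}$ and $U_{jk1}$ set to zero for $k\in H_{jc}$. Summed over $c\in Z_j$, its entries at the units of weight 1 total at most $3tm\kappa$. By (1), the other entries total at most $6tm\kappa$. Thus
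$$\sum_{c\in Z_j}|\gamma_{jc}|\le9tm\kappa .\tag{2}$$

Now choose $k_1,\dots,k_t\le m$ uniformly at random. Give weight 1 to the $2t$ units $U_{j,k_j,b}$ and weight 0 to all others. The optimum is 1. By (2), the set
$$Z=\bigcup_j\{c\in Z_j:k_j\notin H_{jc}\}$$
has expected cost at most $9t^2\kappa\le1/2$. So for at least half of the tuples $(k_1,\dots,k_t)$, it costs less than 1 and misses a row.

Every row contains some $c_j\in Z_j$ for each $j$, and $Z$ can miss it only if $k_j\in H_{jc_j}$ for all $j$. Hence one row accounts for at most $h^t$ tuples, and $N\ge\frac12(m/h)^t\ge n^{t/2}$. The statement follows. □

The second bound uses the following result. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices with that sum. A random binary string is *$2d$-wise uniform* if any $2d$ of its bits are independent and uniform.

**Theorem A** ([18], Main Theorem 1). *There are constants $c_1,c_2>0$ with the following property. Let $x,y$ be uniform on finite sets, and let $\phi(x),\psi(y)$ be $2d$-wise uniform strings of equal length, $d\ge1$. Let $G_y$ be polynomials of degree at most $d$ in the bits, with $M_{xy}=G_y(\phi(x))\in[0,1]$. Let $0<\theta<1$, and let $\psi'$ arise from $\psi(y)$ by flipping each bit independently with probability $(1-\theta^2)/2$. If $\mathbb E\,G_y(\psi')\le-\delta<0$, then $M$ has nonnegative rank at least $c_2\delta\exp(c_1d(1-\theta)^{3/2})$.*

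We need a model whose optimum is almost the total weight, although no small linear program can certify even a small fraction of it. The model below is a red-blue set cover instance in the sense of [5].

**Proposition 2.** *For large $n$, there is a two-layer model with at most $n$ vertices such that, for every $\kappa\ge n^{-1/40}$, the size $N$ of every $\kappa$-accurate scheme satisfies $1+\ln N\ge(1-o(1))/\kappa$.*

*Proof.* Let $p$ be the largest power of 2 with $4p^{38}\le n$, and put $Q=p^7=2^k$. Take $p^{13}$ variables over $\mathbb F_Q$ and $m=p^{17}$ equations. The left-hand side $(Ay)_e$ of equation $e$ is the sum of three distinct variables. The matrix $A$ and the right-hand side $b$ can be chosen so that

(i) any $2p^3$ rows of $A$ are linearly independent;

(ii) whenever each variable is given a list of at most $p^2$ values, at most $6m/p$ equations can individually be satisfied by values from the lists.

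Indeed, choose both at random. A set of $s$ rows with sum zero involves at most $3s/2$ variables. The union bound shows that (i) fails with probability at most
$$\sum_{1\le s\le2p^3}\bigl(O(1)\,p^4(s/p^{13})^{1/2}\bigr)^s=o(1).$$
For fixed lists, the equations are satisfiable independently, each with probability at most $p^6/Q=1/p$. More than $6m/p$ of them are satisfiable with probability at most $2^{-6p^{16}}$. It suffices to consider $2^{kp^{15}}$ systems of lists, so (ii) also holds with probability $1-o(1)$. By translating the lists, (ii) holds for every right-hand side $b+Ax$.

Fix $J\subset\mathbb F_Q$ with $|J|=Q/p$. A pair $(h,h')\in\mathbb F_Q^2$ *catches* a value $s$ if $hs+h'\in J$. A random pair catches the values pairwise independently, each with probability $1/p$. By Chebyshev's inequality, it catches a member of any list longer than $p^2$ with probability at least $1-1/p$.

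The model has one raw material and a product $P_e$ for each equation. For each $e$ and $\beta,h,h'\in\mathbb F_Q$, there is an intermediate material $X_{e,\beta,h,h'}$, made from the raw material by its own unit. For each assignment of the three variables of $e$, a second-layer unit makes $P_e$. Its inputs are

- all $X_{e,\beta,h,h'}$ such that $\beta$ differs from the sum of the three assigned values;
- all $X_{e',\beta,h,h'}$ such that $(h,h')$ catches a value it assigns to a variable of $e'$.

Coinciding units are identified. There are at most $4p^{38}$ vertices.

For an assignment $x$ of all variables, let $w_x$ be the uniform probability vector on the units making $X_{e,\beta,h,h'}$ with $\beta=(b+Ax)_e$. We claim that
$$\mathrm{opt}(w_x)\ge1-7/p.\tag{3}$$
In a solution-structure, select a producer of every $P_e$, and list for each variable the values assigned to it by the selected units. If the producer of $P_e$ violates equation $e$ with right-hand side $b+Ax$, all the weighted units of $e$ are needed. If a variable of $e$ has a list longer than $p^2$, at least a fraction $1-1/p$ of them is needed. By (ii), at most $6m/p$ equations are of neither kind. This proves (3).

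For an assignment $y$, let $u_y\in F$ consist of the second-layer units agreeing with $y$ and the producers of their inputs. For $z\in\mathbb F_Q^m$, put
$$G_y(z)=\Pr_{e,h,h'}\bigl[z_e\ne(Ay)_e\text{, or }(h,h')\text{ catches }y_j\text{ for a variable }j\text{ of }e\bigr]-5/p .$$
This has degree at most $k$ in the bits of $z$. Moreover,
$$M_{xy}:=G_y(b+Ax)=w_x\cdot u_y-5/p,$$
which lies in $[0,1]$ by (3). Apply Theorem A with $\phi(x)=b+Ax$, $\psi(y)=Ay$, $d=p^3$ and $1-\theta=1/(kp)$. The strings are $2d$-wise uniform by (i), and
$$\mathbb E\,G_y(\psi')\le k(1-\theta)+3/p-5/p=-1/p .$$
So for large $p$, the nonnegative rank of $M$ exceeds $e^{2p}$.

Suppose that a $\kappa$-accurate scheme satisfies
$$(1-7/p)/(1+\ln N)\ge\kappa+5/p .\tag{4}$$
Then $N\le e^p$. We factor $M$ by the method of [20].

By [6], $\mathrm{cov}(w)$ is at most $1+\ln N$ times the value of the linear relaxation. By (3), (4) and duality, there are multipliers $\lambda_r(x)\ge0$ on the rows with
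$$\sum_{r\ni c}\lambda_r\le w_x\cdot\gamma_c\ \text{ for all }c,\qquad \sum_r\lambda_r\ge\kappa+5/p .$$
For every $w\ge0$, some cover costs at most $w\cdot(u_y+\kappa\mathbf 1)$. By separation, a convex combination $\xi(y)$ of covers satisfies $\sum_c\xi_c\gamma_c\le u_y+\kappa\mathbf 1$. Now
$$\begin{aligned}M_{xy}={}&w_x\cdot\Bigl(u_y+\kappa\mathbf1-\sum_c\xi_c\gamma_c\Bigr)+\sum_c\xi_c\Bigl(w_x\cdot\gamma_c-\sum_{r\ni c}\lambda_r\Bigr)\\&+\sum_r\lambda_r\Bigl(\sum_{c\in r}\xi_c-1\Bigr)+\Bigl(\sum_r\lambda_r-\kappa-5/p\Bigr).\end{aligned}$$
This is a nonnegative factorization with at most $l+N+1<e^{2p}$ terms, a contradiction. Thus (4) fails. Since $\kappa p\to\infty$, the statement follows. □

## 4 Robust CNF related to PNS

We use the PCP theorem in the following form, written for 3-CNF formulas.

**Theorem B** (assignment testers, [7]; see also [1]). *There are a constant $c>0$ and a polynomial-time algorithm that turns a Boolean circuit into a 3-CNF in its input variables and some auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input has relative Hamming distance at least $\delta\le1$ from every accepted input, then each of its extensions violates at least a fraction $c\delta$ of the clauses.*

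The next statement follows the construction of relaxed locally decodable codes in [1]. For a list $\Phi_i$ of clauses, $\mu_i$ denotes the distribution of a random variable of a random clause.

**Proposition 3.** *There is a constant $0<\rho\le1/2$ such that, for every model, one can construct in polynomial time disjoint sets $Y_0,\dots,Y_l$ of Boolean variables, with union $Y$, and nonempty lists of clauses $\Phi_1,\dots,\Phi_l$ with these properties.*

*(a) The variables have three colours, and each clause has one variable of each colour. The list $\Phi_i$ involves only $Y_0\cup Y_i$, and $\mu_i(y)\le1/|Y_0|$ for $y\in Y_0$.*

*(b) For every $u\in F$, some assignment $\pi_u$ satisfies all $\Phi_i$ with $u_i=0$.*

*(c) For every assignment $\pi$, there is a $u\in F$ such that $\pi$ violates at least a fraction $\rho$ of each $\Phi_i$ with $u_i=1$.*

*Proof.* Let $E$ be a polynomial-time computable systematic binary code on $\{0,1\}^l$ with constant relative distance $\Delta$. Let $Y_0$ be its set of positions, with colour 1.

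For each $i$, apply Theorem B to a circuit accepting the words $E(u)$ with $u\in F$ and $u_i=0$. This gives a formula $\Psi_i$ on new variables, among which is an input variable $\bar y$ for each $y\in Y_0$. The set $Y_i$ consists of three copies $v^1,v^2,v^3$ of every variable $v$ of $\Psi_i$, coloured 1, 2, 3.

Equality of three variables is expressed by six clauses. The list $\Phi_i$ has two halves, made equally long by repetition. For each clause of $\Psi_i$, the first half contains that clause written in the first, second and third copy of its respective variables, and the 18 clauses equating the copies of these variables. The second half expresses $y=\bar y^2=\bar y^3$ for each $y\in Y_0$. Properties (a) and (b) are immediate.

Given $\pi$, choose $u\in F$ with $E(u)$ nearest to $\pi|Y_0$. If $u_i=1$, then $\pi|Y_0$ has distance at least $\Delta/2$ from every word accepted by the $i$th circuit. Read the variables of $\Psi_i$ from their second copies. If the resulting input has distance at least $\Delta/4$ from $\pi|Y_0$, a fraction $\Delta/24$ of the second half is violated. Otherwise a fraction $c\Delta/4$ of $\Psi_i$ is violated, and hence a fraction $c\Delta/76$ of the first half. □

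A *literal* is a pair (variable, value). A clause is regarded as the set of the three literals satisfying it.

**Corollary 1.** *Let $w$ be a probability vector and $\mu=\sum_i w_i\mu_i$. If a set $g$ of literals meets every clause of every $\Phi_i$ with $w_i>0$, then the variables having both literals in $g$ have $\mu$-measure at least $\rho\,\mathrm{opt}(w)/3$.*

*Proof.* Choose $\pi$ with $(y,\pi(y))\in g$ whenever possible, and take $u$ from (c). A violated clause that meets $g$ contains a variable with both literals in $g$. So these variables have $\mu_i$-measure at least $\rho/3$ whenever $u_iw_i>0$. □

All our schemes have the following form, which we call *cellular*.

- There are columns $z_1,\dots,z_l$ with costs $w_1,\dots,w_l$.
- The other columns are partitioned into *cells*, and every cell is a row.
- Each column of a cell $C$ has the vector $\kappa m_C$, where $\sum_Cm_C=\mathbf1$.
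- For every $u\in F$, there is a cover $Z_u$ consisting of the $z_i$ with $u_i=1$ and one column from each cell.

For a set $Z$ meeting all cells, put
$$\mathrm{exc}_w(Z)=\sum_C(w\cdot m_C)(|Z\cap C|-1).$$
Such a set is *cheap* if there is a probability vector $w$ such that $Z$ contains no $z_i$ with $w_i>0$, and
$$\varphi:=\mathrm{opt}(w)>0,\qquad \mathrm{exc}_w(Z)\le\varphi/\kappa .\tag{5}$$

**Proposition 4.** *A cellular scheme in which no cheap set is a cover is a reformulation with offset $\kappa$.*

*Proof.* The covers $Z_u$ give $\mathrm{cov}(w)\le\mathrm{opt}(w)+\kappa|w|$. Let $Z$ be an optimal cover, and obtain $w'$ from $w$ by setting $w_i$ to zero when $z_i\in Z$. The cost of $Z$ is
$$|w|-|w'|+\kappa|w|+\kappa\,\mathrm{exc}_w(Z).$$
Since $\mathrm{opt}(w)\le\mathrm{opt}(w')+|w|-|w'|$, we get
$$\kappa\,\mathrm{exc}_{w'}(Z)\le\kappa\,\mathrm{exc}_w(Z)\le\mathrm{opt}(w').$$
If $\mathrm{opt}(w')>0$, the vector $w'/|w'|$ shows that $Z$ is cheap. Hence some $u\in F$ has $w'\cdot u=0$, and every such $u$ satisfies
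$$w\cdot u\le|w|-|w'|\le\mathrm{cov}(w)-\kappa|w|\le\mathrm{opt}(w).\qquad\square$$

The proof also shows how to recover an optimal process from an optimal cover $Z$. It suffices to apply the maximal structure algorithm of [11] to the units with $z_i\in Z$ or $w_i=0$.

## 5 Reformulation of polynomial size

**Proposition 5.** *For $0<\kappa\le1$, we have $N(n,\kappa)\le n^{2^{O(1/\kappa)}}$. For fixed rational $\kappa$, the reformulation can be constructed in polynomial time.*

*Proof.* Let $h=\lfloor6/(\rho\kappa)\rfloor+1$. There are two kinds of cells.

- For $s\in Y_0^h$, the cell $[s]$ has $m_C=\frac12|Y_0|^{-h}\mathbf1$. Its columns are the words in $\{0,1\}^h$.
- For $i\le l$, $s\in Y_0^h$ and $t\in Y^h$, the cell $[i,s,t]$ has $m_C=\frac12|Y_0|^{-h}\prod_j\mu_i(t_j)$ times the $i$th unit vector. Its columns are the words in $(\{0,1\}^2)^h$.

The set $Z_u$ takes the words listing the values of $\pi_u$ on the $s_j$, or on the pairs $(s_j,t_j)$.

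Fix a position $j$. Write $s^y$ and $t^y$ for the tuples with their $j$th entry replaced by $y$. Given $s,i,t$ and $a,a'\in\{0,1\}^{h-1}$, we represent a literal $(y,b)$ as follows.

- If $y\in Y_0$, take the column of $[s^y]$ with $b$ at position $j$ and $a$ elsewhere.
- If $y\in Y_i$, take the two columns of $[i,s,t^y]$ with $(0,b)$ or $(1,b)$ at position $j$ and $(a,a')$ elsewhere.

Besides the cells, there is a row for each choice of $j$ and $s$, of an index $i_a$ and a tuple $t_a$ for every $a$, and of a clause $K_{aa'}\in\Phi_{i_a}$ for every pair $a,a'$. It contains all $z_{i_a}$ and the columns representing the literals of each $K_{aa'}$ with respect to $s,i_a,t_a,a,a'$. The number of rows is $n^{2^{O(h)}}$. To see that $Z_u$ meets each of them, let $a$ and then $a'$ be the values of $\pi_u$ on $s$ and $t_a$ outside position $j$, and use Proposition 3(b).

Let $Z$ be cheap, with $w$ as in (5). Choose $j$ and $s$ uniformly, and choose $t_i$ according to $\mu_i^h$ for every $i$. Call $y\in Y_0$ *ambiguous* if two columns of $Z$ in $[s^y]$ differ only at position $j$. For $y\in Y_i$, use the cell $[i,s,t_i^y]$ instead.

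Among $L$ distinct words, at most $L-1$ positions can be the sole difference of a pair [3]. Indeed, choosing one pair for each such position gives a forest. Together with Proposition 3(a), this bounds the expected $\mu$-measure of the ambiguous variables by
$$2\,\mathrm{exc}_w(Z)/h\le2\varphi/(\kappa h)<\rho\varphi/3 .$$
Fix a choice for which the measure is below $\rho\varphi/3$.

Fix $a$. Suppose that every $i$ with $w_i>0$ had an $a'_i$ such that each clause of $\Phi_i$ has a literal represented in $Z$ with respect to $s,i,t_i,a,a_i'$. Only ambiguous variables could have both literals represented, contrary to Corollary 1. So there is an $i_a$ with $w_{i_a}>0$ such that, for every $a'$, some clause $K_{aa'}\in\Phi_{i_a}$ has no literal represented in $Z$. These choices, with $t_a=t_{i_a}$, define a row missed by $Z$. Proposition 4 applies. □

## 6 Reformulations of optimal size

Fix $0<\varepsilon<1/10$. A *test system* with parameters $1\le A\le3$ and $\rho\le\lambda\le1$ consists of

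- a set $V\supseteq Y$ of variables with values in an alphabet $\Sigma\supseteq\{0,1\}$, and extensions of the $\pi_u$ to $V$;
- probability measures $\nu_i\ge\varepsilon\mu_i$ on $V$;
- finite sets $X$ of questions and $B$ of answers;
- a random set $T_{xbi}$ of literals for every $x\in X$, $b\in B$ and $i\le l$.

Write $p_{xbi}(g)=\Pr[T_{xbi}\cap g\ne\emptyset]$, and $\nu=\sum_iw_i\nu_i$ for a probability vector $w$. With $x$ uniform in $X$, we require the following.

**(T1)** For all $u\in F$ and $x$, there is a $b$ such that $T_{xbi}$ always contains a literal of $\pi_u$ when $u_i=0$.

**(T2)** For every $i$ and every literal $(v,\sigma)$, both $\mathbb E_x\sum_b\Pr[(v,\sigma)\in T_{xbi}]$ and $\mathbb E_x\max_b\Pr[T_{xbi}\text{ contains a literal of }v]$ are at most $A\nu_i(v)$.

**(T3)** For every probability vector $w$ and every partial assignment $g$ with domain $U$,
$$\mathbb E_x\Bigl(\max_b\sum_iw_ip_{xbi}(g)-1+\lambda\,\mathrm{opt}(w)\Bigr)^+\le\sqrt\kappa\,\nu(U).$$

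The next construction combines two ideas. Its random rows are modelled on the partition systems of [8] and [17]. The value of a polynomial at a random point is used to single it out from a list, as in [19].

**Proposition 6.** *If $\kappa>0$ is sufficiently small in terms of $\varepsilon$, a test system yields a reformulation with offset $\kappa$ whose size satisfies*
$$\ln N\le(1+O(\varepsilon))\frac{A}{\lambda\kappa}+O_\varepsilon\bigl(\kappa^{-1/2}\ln(nf)+\ln|V|\ln f+\ln|X|\bigr),$$
*where $f=O(|\Sigma|+\kappa^{-4}\ln|V|)$.*

*Proof.* **Columns.** Let $k=\lceil\log_2|V|\rceil$. Take a field $\mathbb F$ of size $f\ge\max(|\Sigma|,k\kappa^{-4}+1)$, within a factor 2 of this bound. Regard $V$ as a subset of $\{0,1\}^k$ and $\Sigma$ as a subset of $\mathbb F$. Let $P_u$ be a multilinear polynomial extending $\pi_u$.

For $v\in V$ and $d\in\mathbb F^k$, the cell $[v,d]$ has $m_C=f^{-k}(\nu_1(v),\dots,\nu_l(v))$. Its columns are the univariate polynomials of degree at most $k$. The set $Z_u$ takes the polynomial $\tau\mapsto P_u(v+\tau d)$.

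**Rows.** A *pointer* $(\tau,q)\in\mathbb F^*\times\mathbb F^k$ selects the cell $[v,(q-v)/\tau]$ for each $v$. A column $\sigma$ of this cell has *key* $\sigma(\tau)$ and *literal* $(v,\sigma(0))$. All selected columns of $Z_u$ have key $P_u(q)$, and their literals are those of $\pi_u$.

Call a set of literals and columns $z_i$ *valid* if, for every $u\in F$, it contains a literal of $\pi_u$ or a $z_i$ with $u_i=1$. A pointer and valid sets $T_a$, $a\in\mathbb F$, define a row. It consists of the $z_i$ occurring in these sets and, for each $a$, the selected columns with key $a$ and literal in $T_a$. Every $Z_u$ meets this row.

Let $D=\lceil\kappa^{-1/2}\rceil$. To draw a random row, choose the pointer, a question $x$ and a tuple $I\in\{1,\dots,l\}^D$ uniformly. Then choose the sets $T_a$ independently as follows.

- With probability $1/f$, take a random $i$ and a random clause $K$ of $\Phi_i$, and put $T_a=K\cup\{z_i\}$.
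- Otherwise, independently for each $b\in B$, take a random entry $i$ of $I$ and a sample of $T_{xbi}$. Let $T_a$ be the union of these samples and $\{z_i:i\in I\}$.

These sets are valid by Proposition 3(b) and (T1).

It suffices to show that a random row misses any given cheap set with probability at least $p_0$, where $\ln(1/p_0)$ obeys the asserted bound. Indeed, there are $N_0=l+|V|f^{2k+1}$ columns. By the union bound over all sets of columns, some $\lceil N_0/p_0\rceil$ such rows exclude every cheap set. After adding the cells as rows, Proposition 4 applies.

**A good choice of the pointer, $x$ and $I$.** Let $Z$ be cheap, with $w$ and $\varphi$ as in (5). For this step only, draw the entries of $I$ independently according to $w$.

Let $g_a$ be the set of literals of the selected columns of $Z$ with key $a$. Call $v$ *ambiguous* if two columns of $Z$ in its selected cell have the same key. For each $v$, the direction $d$ and the number $\tau$ are independent and uniform. A cell containing $L$ columns of $Z$ has a repeated key with probability at most
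$$\min\Bigl\{1,\binom L2\frac{k}{f-1}\Bigr\}\le(L-1)\kappa^2 .$$
So the set $V^*$ of ambiguous variables satisfies $\mathbb E\,\nu(V^*)\le\kappa\varphi$. Put
$$\alpha=\max_b\sum_iw_i\Pr[T_{xbi}\text{ contains a literal of a variable in }V^*].$$
By (T2), $\mathbb E\,\alpha\le3\kappa\varphi$.

Let $p_{ab}=\sum_iw_ip_{xbi}(g_a)$, and let $\hat p_{ab}$ be the average of $p_{xbi}(g_a)$ over the entries $i$ of $I$. Put $\psi=\max(\varphi,\sqrt\kappa)$. We have
$$\mathbb E\sum_a\sum_{(v,\sigma)\in g_a}\nu(v)\le1+\mathrm{exc}_w(Z)\le1+\psi/\kappa,\tag{6}$$
and so, by (T2),
$$\mathbb E\sum_{a,b}\hat p_{ab}=\mathbb E\sum_{a,b}p_{ab}\le A(1+\psi/\kappa).\tag{7}$$

Call a key $a$ *bad* if $\hat p_{ab}>1-(1-3\varepsilon)\lambda\psi$ for some $b$. Count the bad keys only on the event $\alpha\le\varepsilon\lambda\varphi$. We claim that the expected count is $O_\varepsilon(\kappa^{-1/2})$.

If $\varphi\le\sqrt\kappa$, a bad key has some $\hat p_{ab}>1/2$, and (7) gives the claim. Let $\psi=\varphi>\sqrt\kappa$. Deleting the ambiguous variables turns $g_a$ into a partial assignment $g_a^\circ$ and lowers each $p_{ab}$ by at most $\alpha$. There are two kinds of bad keys.

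The first kind has $\max_b\sum_iw_ip_{xbi}(g_a^\circ)>1-(1-\varepsilon)\lambda\varphi$. By (T3), (6) and Markov's inequality, the expected number of such keys is at most
$$\frac{\sqrt\kappa\,(1+\varphi/\kappa)}{\varepsilon\lambda\varphi}=O_\varepsilon(\kappa^{-1/2}).$$

For every other bad key, $1-p_{ab}\ge(1-2\varepsilon)\lambda\varphi$ for all $b$. Hence some $b$ has $\hat p_{ab}-p_{ab}>\varepsilon(1-p_{ab})$. Given the pointer and $x$, the variance of $\hat p_{ab}$ is at most $p_{ab}(1-p_{ab})/D$. By Chebyshev's inequality, this deviation has probability at most $2p_{ab}/(\varepsilon^2D\lambda\varphi)$. By (7), these probabilities sum in expectation to $O_\varepsilon(1/(\kappa D))$. The claim follows.

By (7), the inequality
$$\sum_{a,b}\hat p_{ab}\le(1+\varepsilon)A(1+\psi/\kappa)\tag{8}$$
holds with probability at least $\varepsilon/2$. The events $\alpha>\varepsilon\lambda\varphi$ and $\nu(V^*)\ge\varepsilon\rho\varphi/3$ have probability $O_\varepsilon(\kappa)$. By Markov's inequality, we can therefore fix a pointer, a question $x$ and a tuple $I$ such that (8) holds, $\nu(V^*)<\varepsilon\rho\varphi/3$, and there are $O_\varepsilon(\kappa^{-1/2})$ bad keys. All entries of $I$ have positive weight, so their columns $z_i$ are not in $Z$.

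**The probability of missing $Z$.** The random row makes this choice with probability at least $(f^{k+1}|X|\,l^D)^{-1}$. It then misses $Z$ if every $T_a$ is disjoint from $g_a$ and contains no $z_i\in Z$.

Since $\varepsilon\mu\le\nu$, Corollary 1 shows that each $g_a$ misses a clause of some $\Phi_i$ with $w_i>0$. So a bad key succeeds with probability at least $1/(fn^{O(1)})$. Any other key succeeds with probability at least
$$\Bigl(1-\frac1f\Bigr)\prod_b(1-\hat p_{ab})\ge\Bigl(1-\frac1f\Bigr)\exp\Bigl(-\frac{\sum_b\hat p_{ab}}{(1-3\varepsilon)\lambda\psi}\Bigr),$$
where we used $-\ln(1-p)\le p/(1-p)$. Multiply over all keys, and use (8), $(1-1/f)^f\ge1/4$ and $1/\psi\le\kappa^{-1/2}$. This gives the required bound on $\ln(1/p_0)$. □

The clauses themselves form a test system. Take $V=Y$, $\nu_i=\mu_i$, one question and one answer, and let $T_{xbi}$ be a random clause of $\Phi_i$. By Proposition 3, conditions (T1)–(T3) hold with $A=3$ and $\lambda=\rho$. This gives the right order of magnitude.

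For the exact constant, $A$ and $\lambda$ must be close to 1. We adapt the parallelization of Lapidot and Shamir [16] and Feige and Lovász [9].

**Proposition 7.** *For $0<\kappa<1/2$, there is a test system with $A=1/(1-\varepsilon)$ and $\lambda=1-\varepsilon$ in which $\ln|V|$, $\ln|\Sigma|$ and $\ln|X|$ are $O_\varepsilon(\Lambda)$, where $\Lambda=\ln n\cdot\ln(\kappa^{-1}\ln n)$.*

*Proof.* Choose $r=O_\varepsilon(1)$ with $(1-\rho)^r\le\varepsilon$. Put $\eta=\sqrt\kappa/(6r)$ and $h=\lceil\log_2|Y|\rceil$. Take a field $\mathbb G$ of size $O(h/\eta^2)$ with $|\mathbb G^*|\ge5h/\eta^2$. Regard $Y$ as a subset of $\{0,1\}^h$, and let $Q_u$ be a multilinear extension of $\pi_u$ over $\mathbb G$.

For each $i$, add a set $V_i$ of new variables
$$v=(K_1,\dots,K_r;\,d_1,\dots,d_{3r}),\qquad K_s\in\Phi_i,\quad d_j\in\mathbb G^h .$$
Let $y_1,\dots,y_{3r}$ be the variables of $K_1,\dots,K_r$, each clause being listed in the order of the colours. The new values are tuples $(\sigma_1,\dots,\sigma_{3r})$ of univariate polynomials of degree at most $h$. In $\pi_u(v)$, the $j$th polynomial is $\tau\mapsto Q_u(y_j+\tau d_j)$. A value is *satisfying* for $v$ if the $\sigma_j(0)$ are Boolean and their $s$th triple satisfies $K_s$ for every $s$. Let $\nu_i$ be $\varepsilon\mu_i$ plus $1-\varepsilon$ times the uniform measure on $V_i$.

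A question is $x=(\tau_j,q_j)_{j\le3r}\in(\mathbb G^*\times\mathbb G^h)^{3r}$, and an answer is $b\in\mathbb G^{3r}$. To draw $T_{xbi}$, choose $K_1,\dots,K_r$ independently from $\Phi_i$ and put $d_j=(q_j-y_j)/\tau_j$. This determines $v$. Take all literals of $v$ whose value is satisfying and has $\sigma_j(\tau_j)=b_j$ for all $j$.

The answer $b_j=Q_u(q_j)$ gives (T1). For random $x$, the variable $v$ is uniform in $V_i$ and independent of the $\tau_j$. Given $x$, a literal belongs to at most one answer. This gives (T2). The size bounds are immediate.

For (T3), let $b(x)$ be a maximizing answer. Write $x_{-j}$ for $x$ without its $j$th pair. For $y\in Y$ and $d\in\mathbb G^h$, let $\mathcal L(j,x_{-j},y,d)$ be the list of polynomials of degree at most $h$ that agree with the function
$$\tau\mapsto b_j\bigl(x_{-j},(\tau,y+\tau d)\bigr)$$
on at least a fraction $\eta$ of $\mathbb G^*$. Two distinct polynomials agree on at most a fraction $\eta^2/5$. If the list had $\lceil2/\eta\rceil\le3/\eta$ members, inclusion–exclusion would give their agreement sets a union of measure at least $2-9/10>1$. So it has fewer than $2/\eta$ members.

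For each $x$ and $j$, define a Boolean assignment $\pi^j_x$ of $Y$. Given $y$, select a member $\sigma$ of $\mathcal L(j,x_{-j},y,(q_j-y)/\tau_j)$ with $\sigma(\tau_j)=b_j(x)$, and put $\pi_x^j(y)=\sigma(0)$. If there is no such member, or this value is not Boolean, put $\pi_x^j(y)=0$.

Draw $x$, draw $i$ according to $w$, and draw $v$ as above. Let $\mathcal E$ be the event that $g$ meets the resulting set $T_{x,b(x),i}$. On $\mathcal E$ we have $v\in U$; write $g(v)=(\sigma_1,\dots,\sigma_{3r})$. We claim that, for each $j$,
$$\Pr[\mathcal E\text{ and }\sigma_j(0)\ne\pi_x^j(y_j)]\le\eta\Pr[v\in U].\tag{9}$$

Condition on $v\in U$ and on all $\tau_{j'}$ with $j'\ne j$. This fixes $\sigma_j$ and the list $\mathcal L(j,x_{-j},y_j,d_j)$, while $\tau_j$ remains uniform. If $\sigma_j$ is not in the list, then $\sigma_j(\tau_j)=b_j(x)$ has probability less than $\eta$. If it is, the event in (9) requires another member to agree with it at $\tau_j$. This has probability at most $(2/\eta)(\eta^2/5)<\eta$. Thus (9) holds.

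Now fix $x$. For $s\le r$, combine $\pi_x^{3s-2},\pi_x^{3s-1},\pi_x^{3s}$ on the three colour classes into one assignment $\pi^s$. Let $u^s\in F$ correspond to it by Proposition 3(c), and put $n_i=\sum_su_i^s$. Given $i$, the probability that $\pi^s$ satisfies $K_s$ for all $s$ is at most
$$(1-\rho)^{n_i}\le1-(1-\varepsilon)n_i/r,$$
by convexity. Averaged according to $w$, this is at most $1-(1-\varepsilon)\mathrm{opt}(w)$.

If $\mathcal E$ occurs, then either every $\pi^s$ satisfies $K_s$, or one of the $3r$ events in (9) occurs. The left-hand side of (T3) is therefore at most
$$3r\eta\Pr[v\in U]\le\frac{\sqrt\kappa\,\nu(U)}{2(1-\varepsilon)}\le\sqrt\kappa\,\nu(U).\qquad\square$$

The bounds can now be combined.

**Corollary 2.** *Let $n\to\infty$ and $0\le\kappa=\kappa(n)\le1$.*

*(a) $N(n,\kappa)$ is polynomially bounded if and only if $\liminf\kappa>0$. Moreover, $N(n,0)\ge\exp(n^{1/20})$ for large $n$.*

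*(b) If $n^{-1/40}\le\kappa\le(\ln\ln n)^{-2}$, then*
$$\ln N(n,\kappa)=\Theta\Bigl(\frac1\kappa+\frac{\ln n}{\sqrt\kappa}\Bigr).$$

*(c) If $\kappa\ge n^{-1/40}$ and $\kappa=o((\ln n\ln\ln n)^{-2})$, then*
$$\ln N(n,\kappa)=\frac{1+o(1)}{\kappa}.$$

*The lower bounds hold for two-layer models and for all $\kappa$-accurate schemes.*

*Proof.* The lower bounds follow from Propositions 1 and 2. In (a), Proposition 1 is applied with $\max(\kappa,n^{-1/10})$. The upper bound in (a) is Proposition 5.

For (b), apply Proposition 6 with a fixed $\varepsilon$ to the test system formed by the clauses. Here $\ln|V|=O(\ln n)$ and $\ln f=O(\ln\ln n+\ln(1/\kappa))$. In the given range, $\ln f=O(\kappa^{-1/2})$ and $\ln(nf)=O(\ln n)$.

For (c), Propositions 6 and 7 give
$$\ln N(n,\kappa)\le(1+O(\varepsilon))/\kappa+O_\varepsilon(\kappa^{-1/2}\Lambda+\Lambda^2).$$
The assumption implies $\Lambda=o(\kappa^{-1/2})$, and $\varepsilon$ is arbitrary. □

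The order of $\ln N(n,\kappa)$ is not determined here for $\kappa<n^{-1/40}$, nor for offsets that tend to zero more slowly than $(\ln\ln n)^{-2}$. In the latter range it lies between $\Omega(\ln n/\sqrt\kappa)$ and $O(\ln n\ln\ln n)$, since the offset can always be increased by adding one row and one column.
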